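# Minimax Optimal Training Guarantees of Neural Network Two-Sample Tests Beyond Kernel Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze a two-sample test that trains every weight of a wide network by gradient flow and evaluates it on held-out data. The network has a trainable gain on each hidden unit, starts from the zero function, and fits randomly rescaled labels with the squared loss. The distributions are arbitrary, and the units may be any bounded functions that are Lipschitz in their weights. We show that the test, with no tuning, detects every alternative of bounded variation norm whose squared size exceeds a local Rademacher complexity at radius $n^{-1/2}$, up to logarithms. For ReLU units in dimension $d$, this gives the rate $n^{-(d+6)/(2d+6)}$ for every input distribution on the ball. The rate is minimax optimal, polynomially faster than the estimation rate, and polynomially faster than that of any kernel test. The test is also optimal for powers of the ReLU and for hard sigmoids. In these cases we determine the worst-case detection time up to one logarithm. The proof shows that the trained network is an odd Lipschitz function of its labels, even when most of what it has fitted is noise.

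## 1 Introduction

Given samples from distributions $p$ and $q$, a two-sample test decides whether $p=q$. The question arises in comparing treatment groups, monitoring for distribution shift, and evaluating generative models. A common method trains a neural network to tell the samples apart and then compares its average outputs on held-out data [2, 3, 4].

Khurana, Cheng and Cloninger [1] asked how long such a network must be trained. They start from the zero function, run gradient flow on the squared loss, and compare the network with its neural tangent kernel (NTK) dynamics over a short time interval. Three questions remain. How small a difference can the trained network detect? Can it detect differences that kernel tests miss? How much training do the hardest detectable alternatives need?

A kernel approximation cannot answer the second question. A bound on the estimation error cannot answer the first, because the hardest detectable alternatives are too small to be estimated. We answer all three for wide networks with a trainable gain on each unit.

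### 1.1 Main Contributions

Let $f^*=(p-q)/(p+q)$, and let $\rho$ be its norm in $L^2((p+q)/2)$. This norm is equivalent to the Hellinger distance. The *variation norm* of a function is the least $\ell_1$ weight needed to write it as a combination of hidden units.

1. We prove one power guarantee for general units and all distributions. Bounds for learning evaluate a local Rademacher complexity at its fixed point. We show that testing with the trained network only pays for this complexity at the much smaller radius $n^{-1/2}$.
2. For two-layer networks, we show that the guarantee is optimal and that kernel tests cannot match it.
3. We give a window of training times in which detection occurs, and we show that its left endpoint is sharp.

**Theorem 1.1 (Informal Test Power Analysis).** *Let $\hat r$ be the Rademacher complexity of the functions with variation norm at most $1$ and empirical norm at most $n^{-1/2}$. The test has level $1/n$. Its power is at least $1-1/n$ when $f^*$ has bounded variation norm and $\rho^2\gtrsim \hat r+1/n$, up to logarithms. For ReLU$^k$ and hard sigmoid units, this is minimax optimal.*

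**Theorem 1.2 (Informal Test Time Analysis).** *Under the same conditions, the statistic reaches $\rho^2/2$ by time $O(\rho^{-2}\log n)$. Under the null it stays below this level until time about $1/\hat r$. Some alternatives need time $\Omega(\rho^{-2})$.*

For ReLU units and bounded variation norm, the rates compare as follows, up to logarithms.

| Test | Squared separation $\rho^2$ |
|---|---|
| Any kernel test (Theorem 6.6) | no better than $n^{-6/(d+6)}$ |
| Guarantee from the best single neuron [7] | $n^{-1/2}$ |
| Guarantee from an optimal estimator [5, 14] | $n^{-(d+3)/(2d+3)}$ |
| **Network trained by gradient flow (Corollary 6.4)** | $n^{-(d+6)/(2d+6)}$ |
| Any test (Proposition 6.5) | no better than $n^{-(d+6)/(2d+6)}$ |

### 1.2 Structure of the paper

Section 2 reviews earlier work, and Section 3 defines the test. Section 4 introduces three training dynamics and their stability estimates. Section 5 transfers these estimates to the finite network. Section 6 contains the time and power theorems and the lower bounds. The proofs are in the appendices.

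## 2 Previous Works and Our Work

### 2.1 Previous Works

**Testing with classifiers.** Held-out mean outputs were studied in [3], and with the squared loss in [1, 4]. Kim, Lee and Lei [5] turn a regression error bound into a separation rate of the same order. Gerber, Han and Polyanskiy [6] reach minimax testing rates with classifiers designed for each model. The tests of [7, 8] maximize a mean difference over one neuron, and their power guarantees concern the global maximizer. Domingo-Enrich and Mroueh [12] separate neural from fixed-kernel metrics at the population level.

**Kernel tests.** Spectral regularization makes the maximum mean discrepancy (MMD) test [9] minimax optimal over classes defined by the kernel [10]. Liu and Cheng [11] prove that early-stopped kernel gradient descent gives optimal tests in regression. They also observe that the best time for testing comes after the best time for estimation. Their paper is the closest predecessor of our time analysis. Its dynamics are linear.

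**Variation spaces.** The variation norm of shallow networks is studied in [13, 15]. Parhi and Nowak [14] obtain the minimax squared estimation error $n^{-(d+3)/(2d+3)}$ for the ReLU. Our testing exponents are those of weighted $\ell_1$ bodies in sequence models [21, 22]. Our lower bounds use Ingster's mixture method [20] and the ridgelets of Candès [23].

**Multiplicative parameterizations.** Gradient flow on a product of weights is known to be a mirror flow with a hyperbolic sine link [16]. Related flows are analyzed for estimation in [17] and for optimization over measures in [18]. We take this reduction from that literature.

### 2.2 Difference of Our Work from Previous Literature

We do not freeze the tangent kernel, and we do not show that the network is close to $f^*$. Near the optimal rate, no estimator can be uniformly close. We control only the population correlation between the network and $f^*$. Its generalization error is an odd function of the labels, with a small Lipschitz constant up to the optimal testing time. The error is therefore centered under the null, and a coupling shows that it stays small under the alternative.

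Our procedure differs from that of [1] in three ways: the units have gains, the labels have random magnitudes, and the output is averaged over time. The inner weights are trained but move little, so the kernel changes through the amplification of selected units. The dimension is fixed, and the required width is polynomial in $n$ with an exponent proportional to the number of weights per unit. We do not know whether labels $\pm1$ give the same rate.

## 3 Notation and Background

Let $p,q$ be distributions on a space $\mathcal X$, and put $\mu=(p+q)/2$. We observe $2n$ independent pairs $(x,y)$. Here $y$ is a uniform sign, and $x$ is drawn from $p$ if $y=1$ and from $q$ otherwise. Thus $x\sim\mu$ and $\mathbb E[y\mid x]=f^*(x)$. Two samples of size $2n$ yield such data if we pair them and keep a random member of each pair.

We train on $(x_i,y_i)_{i\le n}$ and hold out $(x_i',y_i')_{i\le n}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $\rho=\|f^*\|$. We write $\langle g,h\rangle_n=\frac1n\sum_i g(x_i)h(x_i)$, with norm $\|\cdot\|_n$, and use the same notation for vectors in $\mathbb R^n$. The held-out empirical norm is $\|\cdot\|_{\rm test}$.

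Let $W$ be the closed unit ball of $\mathbb R^m$, with uniform probability measure $\nu$. A hidden unit with weights $w$ is a function $\phi_w:\mathcal X\to\mathbb R$.

**Assumption 3.1 (Unit Condition).** For some $L\le n$, all $x$ and all $w,w'\in2W$,
$$|\phi_w(x)|\le1,\qquad |\phi_w(x)-\phi_{w'}(x)|\le L|w-w'|.$$

This assumption is in force throughout. A unit may itself be a deep network. Our main examples are the *ridge units of order $k$* on the unit ball of $\mathbb R^d$, $d\ge2$:
$$\phi_w(x)=\sigma_k(w\cdot\tilde x),\qquad \tilde x=\tfrac13(x,1),\qquad \sigma_k(s)=s_+^k\ \ (k\ge1),\qquad \sigma_0(s)=\min\{1,(ns)_+\}.$$

The variation norm $\|g\|_{\mathcal V}$ is the least total variation of a signed measure $\lambda$ on $W$ with $g=\int\phi_w\,d\lambda(w)$. Note that $\|g\|_\infty\le\|g\|_{\mathcal V}$.

**Definition 3.2 (Detection Complexity).** For $z\in\mathbb R^n$ and independent uniform signs $\epsilon$, put
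$$\Psi(z)=\sup\big\{\langle z,g\rangle_n:\ \|g\|_{\mathcal V}\le1,\ \|g\|_n\le n^{-1/2}\big\},\qquad \hat r=\mathbb E_\epsilon\Psi(\epsilon).$$

We write $\ell=\log n$ and take $n$ sufficiently large. Unless stated otherwise, the constants $c,C$ and the threshold on $n$ depend only on $m$, and on $k$ for ridge units. *With high probability* means with failure probability $O(\ell/n^2)$.

### 3.1 Motivating Example

The following heuristic explains the radius $n^{-1/2}$. Suppose the units span a space of dimension $D$ that contains $f^*$. The least squares fit is $f^*$ plus noise of norm $\sqrt{D/n}$, so estimation needs $\rho^2\gg D/n$. However, the noise is nearly orthogonal to $f^*$. The held-out statistic is therefore about $\rho^2\pm\sqrt D/n$, and testing needs only $\rho^2\gg\sqrt D/n$.

The local Rademacher complexity [19] at radius $\delta$ is about $\delta\sqrt{D/n}$. Equating it with $\delta^2$ gives the estimation rate. Evaluating it at $\delta=n^{-1/2}$ gives the testing rate. Our task is to prove the near-orthogonality when training is nonlinear.

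### 3.2 Network and Loss

The network and its initialization are
$$\hat u=\frac12\sum_{j=1}^M a_jb_j\phi_{w_j},\qquad a_j(0)=0,\quad b_j(0)=\frac2{\sqrt M},\quad w_j(0)\overset{\rm iid}\sim\nu,$$
where $M\ge n^{8(m+3)}$. The gains $b_j$ play the role of the scale parameters in a normalization layer.

Draw independent $\xi_i$ uniformly from $[0,2]$, and set $z_i=\xi_iy_i$. This preserves the sign and the conditional mean of each label. We run gradient flow on all of $(a,b,w)$ for the loss $\frac12\|\hat u-z\|_n^2$, and write $\hat u_s$ for the output at time $s$.

### 3.3 Two-Sample Test

Let $\mathcal T=\{1,2,4,\dots\}\cap[1,n]$. Define
$$\hat U_t=\frac1t\int_0^t\hat u_s\,ds,\qquad \hat T(t)=\frac1n\sum_{i=1}^n y_i'\hat U_t(x_i'),\qquad \tau(t)=2\sqrt{\ell/n}\,\|\hat U_t\|_{\rm test}.$$
**The test rejects if $\hat T(t)>\tau(t)$ for some $t\in\mathcal T$.**

If $p=q$, the $y_i'$ are uniform signs independent of all other variables. Hoeffding's inequality then bounds the level by $|\mathcal T|n^{-2}\le1/n$.

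## 4 The Three Training Dynamics

### 4.1 Realistic Dynamics

The training equations are
$$\dot a_j=\tfrac12b_j\langle z-\hat u,\phi_{w_j}\rangle_n,\qquad \dot b_j=\tfrac12a_j\langle z-\hat u,\phi_{w_j}\rangle_n,\qquad \dot w_j=\tfrac12a_jb_j\langle z-\hat u,\nabla_w\phi_{w_j}\rangle_n.$$
For nonsmooth units, $\nabla_w\phi$ is any Clarke subgradient, and we take any maximal absolutely continuous solution chosen without the held-out data. We use only the bound $|\nabla_w\phi|\le L$. Times at which the solution does not exist give no rejection.

Put $\hat\theta_j(s)=\int_0^s\langle z-\hat u_{s'},\phi_{w_j(s')}\rangle_n\,ds'$. The first two equations give
$$(a_j,b_j)=2M^{-1/2}\big(\sinh(\hat\theta_j/2),\ \cosh(\hat\theta_j/2)\big).$$
Consequently
$$\hat u_s=\frac1M\sum_j\sinh\hat\theta_j(s)\,\phi_{w_j(s)},\qquad |\dot w_j|\le\frac LM|\sinh\hat\theta_j|\,\|z-\hat u_s\|_n.\tag{1}$$

### 4.2 Auxiliary Dynamics

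Replace the sum in (1) by an integral and hold the inner weights fixed. For $h\in\mathbb R^n$, define
$$\Phi(h)=\int\sinh\langle h,\phi_w\rangle_n\ \phi_w\,d\nu(w).$$
The accumulated residual $h_s\in\mathbb R^n$ solves
$$\dot h_s=z-\bar u_s\ \text{ on the training points},\qquad \bar u_s=\Phi(h_s),\qquad h_0=0.$$
We write
$$\theta_s(w)=\langle h_s,\phi_w\rangle_n,\qquad B_s=\int\cosh\theta_s\,d\nu,\qquad \bar U_t=\frac1t\int_0^t\bar u_s\,ds.$$
Then $\|\bar u_s\|_{\mathcal V}\le B_s$, and $\bar U_t=z-h_t/t$ on the training points. Both $h_t$ and $\bar U_t$ are odd functions of $z$. The tangent kernel is $\int\cosh\theta_s(w)\,\phi_w(x)\phi_w(x')\,d\nu(w)$, which changes during training.

The next three lemmas are deterministic.

**Lemma 4.1 (Auxiliary Parameter Bound).** *For $z\in[-2,2]^n$, $s\le n$ and $w\in W$,*
$$\|h_s\|_n\le2n,\qquad B_s\le2n,\qquad \cosh\theta_s(w)\le Cn^{2m+1}.$$
*In particular, $|\langle g,h_s\rangle_n|\le C\ell\,\|g\|_{\mathcal V}$ for every $g$.*

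**Lemma 4.2 (Auxiliary Growth).** *If $\Psi(z)\le\gamma$, $\gamma\ge1/n$ and $t\le1/\gamma$, then*
$$B_t\le1+3n\gamma^2t,\qquad \|\bar U_t\|_n^2\le6n\gamma^2.$$

**Lemma 4.3 (Stability in the Labels).** *Consider label vectors $z,z'$, and put*
$$\Delta=\|z-z'\|_n,\qquad E_s=\int(\theta_s-\theta_s')(\sinh\theta_s-\sinh\theta_s')\,d\nu.$$
*Then $\|h_t-h_t'\|_n\le t\Delta$ and $\int_0^tE_s\,ds\le t^2\Delta^2/2$. If $B_s,B_s'\le\bar B$ on $[0,t]$, then also*
$$\|\bar U_t-\bar U_t'\|_{\mathcal V}\le\sqrt{\bar Bt}\,\Delta.$$

### 4.3 Null Dynamics

The null dynamics are the auxiliary dynamics driven by the labels
$$z_i^0=z_i-f^*(x_i)(2-|z_i|).$$

**Lemma 4.4 (Null Coupling).** *Given the training points, $z^0$ is uniform on $[-2,2]^n$. Moreover, $\|z-z^0\|_n\le2\|f^*\|_n$.*

This lemma is the reason for the random magnitudes. A coupling of binary labels would have squared cost of order $\frac1n\sum_i|f^*(x_i)|$, which is too large.

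**Lemma 4.5 (Odd Functionals).** *Condition on the training points. Let $\mathcal Z=-\mathcal Z\subset\mathbb R^n$ be closed, and let $F:\mathcal Z\to\mathbb R$ be odd and $\Lambda$-Lipschitz for $\|\cdot\|_n$. Outside an event of probability $2n^{-2}$, if $z,z^0\in\mathcal Z$ then*
$$|F(z)|\le\Lambda\big(2\|f^*\|_n+4\sqrt{\ell/n}\big).$$

The proofs for this section are in Appendix A.

## 5 Realistic Dynamics Approximation

**Proposition 5.1 (Realistic Output Approximation).** *With high probability over the initialization, for every training set, the realistic dynamics exist on $[0,n]$ and*
$$\sup_{s\le n}\|\hat u_s-\bar u_s\|_\infty\le1/n.$$

Fix a number $r\ge0$, to be thought of as a bound on $\hat r$. Define the training horizon
$$t_+=\Big[\ell\Big(r+\frac\rho{\sqrt n}+\frac\ell n\Big)\Big]^{-1}.\tag{2}$$
Note that $t_+\le n/\ell^2$. For a sufficiently large constant $C_1$, let
$$\mathcal Z=\{\zeta\in[-2,2]^n:\ \Psi(\zeta)\le C_1/(\ell t_+)\}.$$

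**Proposition 5.2 (Realistic Test Sample-Evaluated Statistic).** *With high probability, either $\hat r>r$ or all of the following hold.*

1. *Both $z$ and $z^0$ belong to $\mathcal Z$.*
2. *For every label vector in $\mathcal Z$ and every $t\le t_+$,*
$$B_t\le\bar B:=\frac{Cn}{\ell^2t_+},\qquad \|\bar U_t\|\le\frac{C\sqrt n}{t_+}.$$
3. *For every $t\in\mathcal T$ with $t\le t_+$,*
$$\big|\hat T(t)-\langle f^*,\bar U_t\rangle\big|+\tau(t)\le C\sqrt\ell/t_+.$$

Both propositions are proved in Appendix B.

## 6 Test Statistic Time and Power Analysis

### 6.1 Realistic Time Analysis

The following is our main theorem. It makes no assumption on $\mu$, and it requires $f^*$ to be approximated only to a constant relative error.

**Theorem 6.1 (Detection Window).** *There is a constant $C_0$ such that, for all $p,q$ and $r$, each statement below holds with probability at least $1-1/n-\mathbb P(\hat r>r)$.*

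1. *If $p=q$, then $|\hat T(t)|\le C_0\sqrt\ell/t_+$ for all $t\in\mathcal T$ with $t\le t_+$.*
2. *Suppose $\rho>0$, $R\ge1$, and some $g$ satisfies $\|g\|_{\mathcal V}\le R$ and $\|f^*-g\|\le\rho/10$. Put $t_-=C_0R\ell/\rho^2$. Then*
$$\hat T(t)\ge\rho^2/2>\tau(t)\qquad\text{for all }t\in\mathcal T\cap[t_-,t_+].$$

### 6.2 Realistic Statistical Power Analysis

**Corollary 6.2 (Realistic Test Power).** *In the setting of Theorem 6.1(2), the test has power at least $1-1/n-\mathbb P(\hat r>r)$ whenever*
$$\rho^2\ge C\Big(R\,\ell^2r+\frac{R^2\ell^4}n\Big).$$

Indeed, this condition gives $2t_-\le t_+$, so the window contains a point of $\mathcal T$. The test does not need to know $R$, $r$ or $\rho$.

For ridge units of order $k$, put
$$\alpha=2k+1,\qquad r_n=n^{-\frac{d+2\alpha}{2d+2\alpha}}.$$

**Proposition 6.3 (Complexity Bounds).**

1. *For ridge units of order $k$ and any training points, $\hat r\le C\sqrt\ell\,r_n$.*
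2. *For ReLU units, suppose $\mu$ is the image of a bounded density on $[0,1]^{d_0}$ under a $C^2$ map. With high probability, $\hat r\le C\sqrt\ell\,n^{-(d_0+6)/(2d_0+6)}$. Here $C$ also depends on the map and the density bound.*
3. *For any units with $L$ fixed and any training points, $\hat r\le C_L\sqrt\ell\,n^{-(m+4)/(2m+4)}$.*

Thus the test adapts to the intrinsic dimension of the data, and it beats $n^{-1/2}$ for every fixed architecture of units. Part 1 and Corollary 6.2 give the following.

**Corollary 6.4 (Two-Layer Networks).** *Use ridge units of order $k$, and fix $R$. For $n\ge n_0(d,k,R)$, the test has power at least $1-1/n$ against every pair $p,q$ on the ball with*
$$\|f^*\|_{\mathcal V}\le R,\qquad \rho^2\ge\ell^3r_n.$$

Theorem 6.1 and Proposition 6.3 are proved in Appendix C.

### 6.3 Optimality of Power and Time

In this subsection the units are ridge units of order $k$. Let $\mu_0$ have density proportional to $(1-|x|^2)_+^{k+(d+3)/2}$. Let $\mathcal F(\delta)$ be the set of pairs with $\mu=\mu_0$, $\|f^*\|_{\mathcal V}\le1$ and $\rho^2\ge\delta$. The *risk* of a test is its type I error at $p=q=\mu_0$ plus its worst type II error over $\mathcal F(\delta)$.

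**Proposition 6.5 (Minimax Benchmark).** *For each $\eta>0$ there is $c_\eta>0$ such that, for large $n$, every test has risk at least $1-\eta$ over $\mathcal F(c_\eta r_n)$.*

A *kernel test* rejects when $\sum_{i,j}A_{ij}y_iy_j>\tau$. The sum runs over all $2n$ observations, and $A,\tau$ are arbitrary measurable functions of the unlabelled points. Such statistics include the MMD with any kernel chosen from the pooled points, its spectral regularizations, and the held-out statistic of NTK dynamics on the labels $y$ at any fixed time. Kernels selected using the labels are not included.

**Theorem 6.6 (Kernel Tests).** *If $\delta_n=o(n^{-2\alpha/(d+2\alpha)})$, then for large $n$ every kernel test has risk at least $1/100$ over $\mathcal F(\delta_n)$.*

The trained network has risk at most $2/n$ at a polynomially smaller separation, for every $d$ and $k$. Take ReLU units and $d=20$, the dimension used in the experiments of [1]. Up to constants and logarithms, the network needs $\rho^{-46/13}\approx\rho^{-3.5}$ samples, while kernel tests need $\rho^{-26/3}\approx\rho^{-8.7}$.

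**Theorem 6.7 (Minimum Detection Time).** *Let $\ell^3r_n\le\delta_n\le n^{-1/2}$. There are pairs with $\|f^*\|_{\mathcal V}\le1$ and $\rho^2\asymp\delta_n$ such that, with probability tending to one,*
$$\hat T(t)<\rho^2/2\qquad\text{for all }t\in\mathcal T\text{ with }t\le c/\rho^2.$$

These three results are proved in Appendix D.

**Remark 6.8.** As in [1], detection time here means the time at which the statistic reaches a given level. Theorem 6.7 shows that $t_-$ is sharp up to the factor $\ell$. Proposition 6.5 shows that, up to logarithms, the window $[t_-,t_+]$ closes only when testing becomes impossible. For the ReLU this happens at time $n^{(d+6)/(2d+6)}$, so the hardest alternatives need a training time that grows faster than $\sqrt n$.

## Appendix A. Proofs for Section 4

The standard facts (H1)–(H5) are stated in Appendix E.

**Proof of Lemma 4.3.** We have $E_s=\langle\bar u_s-\bar u_s',h_s-h_s'\rangle_n\ge0$, and
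$$\frac12\frac d{ds}\|h_s-h_s'\|_n^2=\langle z-z',h_s-h_s'\rangle_n-E_s.$$
Dropping $E_s$ gives $\|h_s-h_s'\|_n\le s\Delta$. With $z'=0$, this also proves global existence. Integrating the identity gives $\int_0^tE_s\,ds\le t^2\Delta^2/2$.

By convexity of $\cosh$, we have $|\sinh a-\sinh b|\le\frac12|a-b|(\cosh a+\cosh b)$. The Cauchy–Schwarz inequality therefore gives
$$\|\bar u_s-\bar u_s'\|_{\mathcal V}\le\int|\sinh\theta_s-\sinh\theta_s'|\,d\nu\le\sqrt{\bar BE_s}.$$
The average of the right side over $[0,t]$ is at most $(\bar B\,t^{-1}\int_0^tE_s\,ds)^{1/2}\le\sqrt{\bar Bt}\,\Delta$. ∎

**Proof of Lemma 4.1.** Lemma 4.3 with $z'=0$ gives $\|h_s\|_n\le2s$. Differentiating $B_s$ gives
$$\dot B_s=\langle z,\bar u_s\rangle_n-\|\bar u_s\|_n^2.\tag{3}$$
The right side is at most $\|z\|_n^2/4\le1$, so $B_s\le1+s\le2n$.

The function $\theta_s$ is $2n^2$-Lipschitz. The points of $W$ within distance $n^{-2}$ of $w$ have $\nu$-measure at least $(2n^2)^{-m}$. At these points, $\cosh\theta_s\ge e^{-2}\cosh\theta_s(w)$. Hence $\cosh\theta_s(w)\le Cn^{2m}B_s$, and $|\theta_s|\le C\ell$ on $W$. Finally, $\langle g,h_s\rangle_n=\int\theta_s\,d\lambda$ whenever $g=\int\phi_w\,d\lambda$. ∎

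**Proof of Lemma 4.2.** By homogeneity, $\langle z,g\rangle_n\le\gamma(\|g\|_{\mathcal V}+\sqrt n\|g\|_n)$ for every $g$. So (3) gives
$$\dot B_s\le\gamma B_s+\tfrac12n\gamma^2-\tfrac12\|\bar u_s\|_n^2.$$
Put $Y_t=B_t-1+\frac12\int_0^t\|\bar u_s\|_n^2\,ds$. Since $\gamma\le n\gamma^2$, we have $\dot Y\le\gamma Y+\frac32n\gamma^2$ and $Y_0=0$. Grönwall's inequality gives $Y_t\le3n\gamma^2t$ for $t\le1/\gamma$. Both claims follow, the second by Jensen's inequality. ∎

**Proof of Lemma 4.4.** Given $x_i$, the label $z_i$ has density $\frac14(1+f^*(x_i)\operatorname{sign}s)$ on $[-2,2]$. Its distribution function is
$$G(s)=\tfrac14\big(s+2-f^*(x_i)(2-|s|)\big).$$
Thus $z_i^0=4G(z_i)-2$ is uniform on $[-2,2]$. Also $|z_i-z_i^0|\le2|f^*(x_i)|$. ∎

**Proof of Lemma 4.5.** Extend $F$ to a $\Lambda$-Lipschitz function on $\mathbb R^n$, and take the odd part of the extension. It is still a $\Lambda$-Lipschitz extension of $F$. Its mean at $z^0$ is zero by symmetry. By (H2), its absolute value at $z^0$ is at most $4\Lambda\sqrt{\ell/n}$, except with probability $2n^{-2}$. Now use Lemma 4.4. ∎

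## Appendix B. Proofs for Realistic Dynamics

**Proof of Proposition 5.1.** Put $\varepsilon=n^{-8}$. Partition $W$ into the Voronoi cells of a maximal $\varepsilon/2$-separated set. Each cell $Q$ has diameter at most $\varepsilon$ and measure at least $c\varepsilon^m$. Since $M\ge\varepsilon^{-m-3}$, Chernoff's bound shows that, with high probability, each $Q$ contains between $(1-\varepsilon)M\nu(Q)$ and $(1+\varepsilon)M\nu(Q)$ initial weights. We work on this event.

Let $\hat h_s=\int_0^s(z-\hat u_{s'})\,ds'$. Consider the maximal initial interval of $[0,n]$ on which
$$\|\hat h_s-h_s\|_n\le1,\qquad \|\hat u_s\|_\infty\le3n,\qquad \max_j|w_j(s)-w_j(0)|\le\varepsilon.\tag{4}$$
On this interval, $\|z-\hat u_s\|_n\le4n$. If $w$ lies in the cell of $w_j(0)$, it follows that
$$|\hat\theta_j(s)-\langle\hat h_s,\phi_w\rangle_n|\le n\cdot4n\cdot2L\varepsilon\le8n^3\varepsilon.$$
Also $|\langle\hat h_s,\phi_w\rangle_n-\theta_s(w)|\le1$. Therefore
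$$\big\|\sinh\hat\theta_j(s)\,\phi_{w_j(s)}-\sinh\langle\hat h_s,\phi_w\rangle_n\,\phi_w\big\|_\infty\le Cn^3\varepsilon\cosh\theta_s(w).$$
Average over $j$ and $w$ in each cell, and sum over the cells. The cell counts and $B_s\le2n$ give
$$\|\hat u_s-\Phi(\hat h_s)\|_\infty\le Cn^4\varepsilon.$$

Since $\langle\Phi(\hat h)-\Phi(h),\hat h-h\rangle_n\ge0$, differentiating $\|\hat h_s-h_s\|_n^2$ gives $\|\hat h_s-h_s\|_n\le Cn^5\varepsilon$. Hence
$$\|\hat u_s-\bar u_s\|_\infty\le Cn^4\varepsilon+CB_s\|\hat h_s-h_s\|_n\le Cn^{-2}.$$
Finally, (1) and Lemma 4.1 give $|w_j(s)-w_j(0)|\le Cn^{2m+4}/M\le\varepsilon/2$. All three inequalities in (4) thus hold with a strict margin, and the parameters stay bounded. So the interval is all of $[0,n]$. ∎

**Proof of Proposition 5.2.** The seminorm $\Psi$ is $n^{-1/2}$-Lipschitz for $\|\cdot\|_n$. Given the points, the contraction principle gives $\mathbb E\Psi(z^0)\le2\hat r$. If $\hat r\le r$, then (H1), (H2) and Lemma 4.4 give, with high probability,
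$$\Psi(z^0)\le2r+\frac{C\sqrt\ell}n,\qquad \Psi(z)\le\Psi(z^0)+\frac{2\rho}{\sqrt n}+\frac{C\sqrt\ell}n.$$
This proves part 1.

Apply Lemma 4.2 with $\gamma=C_1/(\ell t_+)$. Since $t_+\le n/\ell^2$, it gives $B_t\le\bar B$ and $\|\bar U_t\|_n^2\le Cn/(\ell t_+)^2$. Also $\|\bar U_t\|_{\mathcal V}\le\bar B$. By (H3),
$$\|\bar U_t\|^2\le2\|\bar U_t\|_n^2+C\ell^4\bar B^2/n\le Cn/t_+^2.$$
This proves part 2.

By Proposition 5.1, $\|\hat U_t\|\le C\sqrt n/t_+$ and $\|\hat U_t\|_\infty\le2\bar B$. Condition on the trained network, and apply (H1) to the held-out data at each time in $\mathcal T$. This gives
$$|\hat T(t)-\langle f^*,\hat U_t\rangle|+\tau(t)\le C\Big(\sqrt{\ell/n}\,\|\hat U_t\|+\frac{\ell\bar B}n\Big)\le\frac{C\sqrt\ell}{t_+}.$$
Replacing $\hat U_t$ by $\bar U_t$ in the inner product costs at most $1/n$. ∎

## Appendix C. Proofs for Time and Power Analysis

**Proof of Theorem 6.1.** Part 1 is Proposition 5.2(3) with $f^*=0$.

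For part 2, we may assume $t_-\le t_+$. By (2), this implies $1\le R\le\rho\sqrt n/\ell^2$. In particular, $R\sqrt{\ell/n}=o(\rho)$, uniformly in $p$ and $q$. So (H1) gives, with high probability,
$$\|f^*\|_n=\rho+o(\rho),\qquad \|f^*-g\|_n\le\frac\rho{10}+o(\rho),\qquad \langle f^*,z\rangle_n=\rho^2+o(\rho^2),$$
and
$$\eta:=\sup_{w\in W}\big|\langle f^*,\phi_w\rangle_n-\langle f^*,\phi_w\rangle\big|\le C\rho\sqrt{\ell/n}.$$

Fix $t\in\mathcal T\cap[t_-,t_+]$. Since $\bar U_t=z-h_t/t$ on the training points,
$$\langle f^*,\bar U_t\rangle=\langle f^*,z\rangle_n-\frac1t\langle g,h_t\rangle_n-F(z),\tag{5}$$
where
$$F(z)=\frac1t\langle f^*-g,h_t\rangle_n+\big(\langle f^*,\bar U_t\rangle_n-\langle f^*,\bar U_t\rangle\big).$$
By Lemma 4.1, the middle term of (5) has absolute value at most $CR\ell/t$. This is at most $\rho^2/10$ if $C_0$ is large.

For fixed training points, $F$ is an odd function of the label vector. By Lemma 4.3 and Proposition 5.2(2), its Lipschitz constant on $\mathcal Z$ is at most
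$$\|f^*-g\|_n+\eta\sqrt{\bar Bt}\ \le\ \frac\rho{10}+o(\rho)+C\rho\sqrt{\frac\ell n}\cdot\frac{\sqrt n}\ell\ =\ \frac\rho{10}+o(\rho).$$
Both this bound and the set $\mathcal Z$ depend on the data only through the training points. Lemma 4.5 and Proposition 5.2(1) therefore give $|F(z)|\le\rho^2/5+o(\rho^2)$.

Now (5) yields $\langle f^*,\bar U_t\rangle\ge\frac7{10}\rho^2-o(\rho^2)$. The error in Proposition 5.2(3) is at most $C\sqrt\ell/t_-=o(\rho^2)$. Hence $\hat T(t)\ge\rho^2/2>\tau(t)$. A union bound over $\mathcal T$ completes the proof. ∎

**Proof of Proposition 6.3.** Suppose a subspace of $\mathbb R^n$ of dimension $D$ lies within $\|\cdot\|_n$-distance $\varepsilon$ of every $\phi_w$, $w\in W$. Let $P$ be the orthogonal projection onto it. Then
$$\Psi(\epsilon)\le n^{-1/2}\|P\epsilon\|_n+\sup_{w\in W}|\langle\epsilon,(I-P)\phi_w\rangle_n|.$$
Hoeffding's inequality on an $n^{-2}$-net of $W$ gives
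$$\hat r\le\frac{\sqrt D+1}n+C\varepsilon\sqrt{\ell/n}.\tag{6}$$

*Part 1.* We use a construction going back to Matoušek [24]. For $|w|=1$, let $H_w=\{v\in\mathbb R^{d+1}:w\cdot v>0\}$. Call $(w\cdot\tilde x)^k\mathbf 1_{H_w}(\tilde x)$ an *extreme unit*. Every unit with weights in $W$ is a mixture of extreme units and zero. For $k=0$, this follows from $\sigma_0(s)=\int_0^1\mathbf 1\{s>a/n\}\,da$. So it suffices to approximate extreme units.

Let $Q$ be the average of the empirical law of the $\tilde x_i$ and the uniform law on $S^d$, and let $\omega\ge1$. The sets $H_w$ have shatter function $O(N^d)$. By (H4), there are $O(\omega^d)$ centers $w'$ such that each $w$ has a center with $Q(H_w\triangle H_{w'})\le1/\omega$.

For this center, $|w-w'|\le2\pi/\omega$, and at most $2n/\omega$ of the $\tilde x_i$ lie in $H_w\triangle H_{w'}$. At these points, $|w\cdot\tilde x_i|\le|w-w'|$. Therefore
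$$\big\|(w\cdot\tilde x)^k(\mathbf 1_{H_w}-\mathbf 1_{H_{w'}})\big\|_n^2\le C\omega^{-\alpha}.$$
The products of the $\mathbf 1_{H_{w'}}$ with polynomials of degree at most $k$ span a space of dimension $O(\omega^d)$. Take $\omega=n^{1/(d+\alpha)}$ in (6).

*Part 2.* Pull a ReLU unit back to a function $G$ on $[0,1]^{d_0}$. It is $C$-Lipschitz, and $G+C|\cdot|^2$ is convex. So its Hessian is a measure of total mass at most $C$.

Divide the cube into cells of side $1/\omega$. On each cell, subtract from $G$ the affine function with the same mean value and mean gradient. The remainder has supremum $O(\omega^{-1})$. By two applications of Poincaré's inequality, its $L^1$ norm is $O(\omega^{-2})$. Its $L^2$ norm is therefore $O(\omega^{-3/2})$.

By (H1) on a net of $W$, inequality (6) applies with $D=C\omega^{d_0}$ and $\varepsilon=C(\omega^{-3/2}+\sqrt{\ell/n})$. Take $\omega=\lceil n^{1/(d_0+3)}\rceil$.

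*Part 3.* Use the span of the units on a net with $D\asymp n^{m/(m+2)}$ points. Then $\varepsilon\le CLD^{-1/m}$. ∎

## Appendix D. Proofs for Section 6.3

Here $\mu=\mu_0$, and we also write $\mu_0$ for its density, which is $C^{k+1}$ on $\mathbb R^d$. Every one-dimensional marginal of $\mu_0$ has density proportional to the polynomial $(1-s^2)^{k+d+1}$ on $[-1,1]$.

Let $\chi$ be the derivative of order $2k+2d+3$ of a nonzero smooth function supported in $[0,1]$. Put $\psi(s)=\chi(s)-\chi(s-1)$. For $8\le\omega\le n/6$, a *random atom* is
$$f(x)=c_0\,\omega^{-k}\psi\big(\omega(v\cdot x-\beta)\big),$$
where $(v,\beta)$ is uniform on $S^{d-1}\times[0,1/4]$ and $c_0$ is a small constant.

**Lemma D.1 (Atoms).**

1. *Every atom satisfies $\int f\,d\mu_0=0$, $\|f\|_{\mathcal V}\le1$ and $\|f\|^2\asymp\omega^{-\alpha}$. Also $\mathbb E_ff(x)^2\le C\omega^{-\alpha}$ for every $x$.*
2. *$\mathbb E_f\langle f,g\rangle^2\le C\omega^{-\alpha-d}\|g\|^2$ for all $g\in L^2(\mu_0)$.*
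3. *For all $w\in W$, $|\langle f,\phi_w\rangle|\le C\omega^{-\alpha}$ and $\mathbb E_f\langle f,\phi_w\rangle^2\le C\omega^{-2\alpha-d}$.*

By part 1, any average $f$ of signed atoms defines distributions $p,q=(1\pm f)\mu_0$ with $f^*=f$.

*Proof.* An atom is supported in a slab of width $2/\omega$ inside $\{0\le v\cdot x\le1/2\}$. This gives both second-moment statements in part 1. The mean vanishes because $\psi$ is orthogonal to polynomials of degree $2k+2d+2$.

For $k\ge1$, write the profile of the atom as $G(s)=\frac1{k!}\int G^{(k+1)}(a)(s-a)_+^k\,da$, and note that $\|G^{(k+1)}\|_{L^1}\le Cc_0$. For $k=0$, use $\psi(s)=\int\chi''(a)\min\{1,(s-a)_+\}\,da$ and $\omega\le n/6$. In both cases $\|f\|_{\mathcal V}\le Cc_0\le1$.

Now let $G\in L^2(\mathbb R^d)$ be supported in the ball. By the Fourier slice theorem, the Fourier transform of $\beta\mapsto\int Gf\,dx$ at frequency $s$ has modulus $c_0\omega^{-k-1}|\hat\psi(s/\omega)|\,|\hat G(sv)|$. Moreover,
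$$|\hat\psi(s)|^2|s|^{1-d}\le C\min\{1,|s|^{2k+2}\}.$$
Plancherel's theorem and polar coordinates give
$$\mathbb E_f\Big(\int Gf\,dx\Big)^2\le C\omega^{-\alpha-d}\int|\hat G(\xi)|^2\min\{1,|\xi/\omega|^{2k+2}\}\,d\xi.\tag{7}$$
Taking $G=g\mu_0$ proves part 2.

By convexity, it suffices to prove part 3 for an extreme unit $\phi$. Replace its indicator by a smooth step whose transition occurs on $|w\cdot\tilde x|\le1/\omega$. This slab meets the ball in volume $O(1/\omega)$. We obtain $\mu_0\phi=G_1+G_2$, with
$$\|G_1\|_{L^2(dx)}^2\le C\omega^{-\alpha},\qquad \|\nabla^{k+1}G_2\|_{L^2(dx)}^2\le C\omega.$$
Applying (7) to each term proves the second bound in part 3. For the first bound, Cauchy–Schwarz gives $|\int fG_1|\le C\omega^{-\alpha}$. Integrating by parts $k+1$ times in the direction $v$ gives
$$\Big|\int fG_2\Big|\le C\omega^{-\alpha/2-k-1}\,\omega^{1/2}=C\omega^{-\alpha}.\qquad∎$$

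**Proof of Proposition 6.5.** Fix a small $\delta>0$. Put $\omega=(n/\delta)^{1/(d+\alpha)}$ and $K=\lceil c_1\omega^{d/2}\rceil$. For independent atoms $f_1,\dots,f_K$, Lemma D.1 gives
$$\mathbb E\sum_{i\ne j}\langle f_i,f_j\rangle^2\le Cc_1^2\omega^{-2\alpha}.$$
So for a small constant $c_1$, with probability at least $1/2$, all eigenvalues of their Gram matrix lie in $[c\omega^{-\alpha},C\omega^{-\alpha}]$. Condition on this event, and let $f^*=K^{-1}\sum_i\epsilon_if_i$ with independent uniform signs. Then $\|f^*\|_{\mathcal V}\le1$ and $\|f^*\|^2\ge c\omega^{-\alpha}/K\ge c(\delta)r_n$.

Take an independent primed copy. Put $G_{ij}=\langle f_i,f_j'\rangle$ and $\lambda=2n/K^2$, so that $\lambda\|G\|_{\rm op}\le C\lambda\omega^{-\alpha}\le C\delta$. The $\chi^2$ divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\big(1+\langle f^*,f^{*\prime}\rangle\big)^{2n}\le\mathbb Ee^{\lambda\epsilon^\top G\epsilon'}\le\mathbb E\det(I-\lambda^2G^\top G)^{-1/2}\le\mathbb Ee^{\lambda^2\|G\|_F^2}.$$
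The middle inequality replaces the signs by standard Gaussians, one vector at a time.

Fix the first family, and remove the conditioning on the second. The variables $V_j=\lambda^2\sum_iG_{ij}^2$ are then independent. They satisfy $0\le V_j\le C\delta^2\le1$ and $\mathbb EV_j\le C\delta^2/K$. Thus $\mathbb Ee^{\sum_jV_j}\le e^{C\delta^2}$. Restoring the conditioning at most doubles the mean of the nonnegative variable $e^{\sum_jV_j}-1$. Hence $\chi^2\le C\delta^2$, and every test has risk at least $1-C\delta$. ∎

**Proof of Theorem 6.6.** Take $\omega=\lambda_nn^{2/(d+2\alpha)}$, where $\lambda_n\le\ell$ tends to infinity slowly enough that all atoms lie in $\mathcal F(\delta_n)$. Then
$$n\omega^{-\alpha-d/2}\to0.\tag{8}$$
Draw a random atom $f$. The $2n$ points are independent of $f$, since their law is always $\mu_0$.

Symmetrize $A$ and absorb its diagonal into $\tau$. If nothing remains, the two conditional errors sum to one. Otherwise normalize so that $\|A\|_F=1$.

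*Step 1: coupling.* Let $\epsilon$ be null labels, and put $\mathbf f=(f(x_i))_i$. Independently for each $i$, set $y_i=\operatorname{sign}\mathbf f_i$ with probability $|\mathbf f_i|$, and set $y_i=\epsilon_i$ otherwise. Then $y$ has the law of the alternative.

Write $y=\epsilon+\mathbf f+\zeta$. Given $f$ and the points, the pairs $(\epsilon_i,\zeta_i)$ are independent and centered, and $\mathbb E\zeta_i^2\le2|\mathbf f_i|$. We have
$$y^\top Ay-\epsilon^\top A\epsilon=\mathbf f^\top A\mathbf f+2\mathbf f^\top A(\epsilon+\zeta)+\zeta^\top A(2\epsilon+\zeta).\tag{9}$$
The conditional second moment of (9) is at most
$$C\Big((\mathbf f^\top A\mathbf f)^2+|A\mathbf f|^2+\sum_{i,j}A_{ij}^2|\mathbf f_i|\Big).$$

Regard $F_i:f\mapsto f(x_i)$ as an element of the $L^2$ space of the atom distribution. On this space, define
$$S_J=\sum_{j\in J}F_j\otimes F_j,\qquad \mathcal G=\sum_{i\ne j}(F_iF_j)\otimes(F_iF_j).$$
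Averaged over $f$, the three terms above are at most $\|\mathcal G\|_{\rm op}$, $\|S_{[2n]}\|_{\rm op}$ and $C\omega^{-\alpha/2}$, respectively. These bounds do not involve $A$.

*Step 2: operator norms.* Put $\bar S=\mathbb E\,F_1\otimes F_1$. It has the same nonzero spectrum as $\mathbb E_f\,f\otimes f$. So Lemma D.1 gives $\|\bar S\|_{\rm op}\le C\omega^{-\alpha-d}$ and $\|F_j\otimes F_j\|_{\rm op}\le C\omega^{-\alpha}$. By (H5),
$$\mathbb E\|S_J\|_{\rm op}\le C(n\omega^{-\alpha-d}+\ell\omega^{-\alpha})=o(1/\ell).$$

Let $D_i$ denote multiplication by $F_i$. For a uniformly random subset $J$, we have $\mathcal G=4\,\mathbb E_J\sum_{i\notin J}D_iS_JD_i$. Fix $J$ and its points. The summands are then independent, with norm at most $\|S_J\|_{\rm op}$. Their common mean is $\sum_{j\in J}D_j\bar SD_j$, whose norm is at most $\|\bar S\|_{\rm op}\sup_f\sum_{j\in J}f(x_j)^2$.

By (H1) on a net of $(v,\beta)$, this supremum has expectation at most $C(n\omega^{-\alpha}+\ell)$. A second application of (H5), together with (8), gives
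$$\mathbb E\|\mathcal G\|_{\rm op}\le Cn\omega^{-\alpha-d}(n\omega^{-\alpha}+\ell)+o(1)=o(1).$$
Thus (9) tends to zero in probability, uniformly over kernel tests.

*Step 3: anti-concentration.* Given the points, $V=\epsilon^\top A\epsilon-\tau$ is a polynomial of degree two with $\mathbb EV^2\ge2$. Bonami's inequality [28, Chapter 9] gives $\mathbb EV^4\le81(\mathbb EV^2)^2$. By the Paley–Zygmund inequality,
$$\mathbb P(|V|>1/10)\ge(1-1/200)^2/81>0.012.$$
The type I error is at least $\mathbb P(V>1/10)$. By Step 2, the average type II error is at least $\mathbb P(V<-1/10)-o(1)$. Their sum exceeds $1/100$ for large $n$. ∎

**Proof of Theorem 6.7.** Let $f^*=f$ be a random atom with $\omega=\delta_n^{-1/\alpha}$. Take $r=C\sqrt\ell\,r_n$ in (2). Then $\sqrt\ell/t_+=o(\delta_n)$. By Proposition 5.2(3), it suffices to show that $\langle f,\bar U_t\rangle\le\rho^2/4+o(\delta_n)$ at the stated times.

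Use a superscript $0$ for the null dynamics. By Lemma 4.4, these dynamics are independent of $f$. Apply Proposition 5.2 to $p=q=\mu_0$. With high probability, at all times under consideration,
$$B_s^0\le Cnr_n,\qquad \|\bar U_t^0\|^2\le C\ell^3nr_n^2\le C\delta_nnr_n.$$
Put $e_n=nr_n\omega^{-d}$. Since $\omega\ge n^{1/(2\alpha)}$, we have $e_n\le n^{-c}$. Given null dynamics that satisfy these bounds, Lemma D.1(2) yields
$$\mathbb E_f\langle f,\bar U_t^0\rangle^2\le C\delta_n^2e_n.\tag{10}$$

By Lemma D.1(3), we can write $\langle f,\phi_w\rangle=C_2\delta_n\kappa(w)$, with $|\kappa|\le1$ and $\mathbb E_f\kappa(w)^2\le C\omega^{-d}$. For real $a,b$ and $|\kappa|\le1$,
$$\kappa(\sinh a-\sinh b)\le(a-b)(\sinh a-\sinh b)+3\kappa^2\cosh b.$$
Indeed, the first term on the right suffices if $|a-b|\ge|\kappa|$, and the second suffices otherwise. Apply this with $a=\theta_s(w)$ and $b=\theta_s^0(w)$, and integrate. Lemmas 4.3 and 4.4 give
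$$\langle f,\bar U_t-\bar U_t^0\rangle\le C_2\delta_n\Big(2t\|f\|_n^2+\frac3t\int_0^t\!\!\int\kappa^2\cosh\theta_s^0\,d\nu\,ds\Big).$$

With high probability, $\|f\|_n^2\le2\rho^2$. The first term then contributes at most $\rho^2/4$ when $t\le c/\rho^2$ and $c$ is small. Given the null dynamics, the second term contributes at most $C\delta_ne_n$ in expectation.

Apply Markov's inequality to this term and to (10), and take a union bound over the $O(\ell)$ times. The required bound holds with probability tending to one, on average over $f$. It therefore holds for some deterministic choice of atom for each $n$. ∎

## Appendix E. Helper Lemmas

**(H1) Bernstein's inequality.** Let $V_1,\dots,V_n$ be independent and centered, with $|V_i|\le b$ and variances at most $\sigma^2$. For each $K$, with probability at least $1-2n^{-K}$,
$$\Big|\frac1n\sum_iV_i\Big|\le C_K\big(\sigma\sqrt{\ell/n}+b\ell/n\big).$$
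Applied to $g^2$, this gives $\big|\|g\|_n-\|g\|\big|\le C_K\|g\|_\infty\sqrt{\ell/n}$. Such bounds hold simultaneously over any net of polynomial size. In particular, $W$ has an $n^{-2}$-net with at most $(3n^2)^m$ points, and passing to this net changes a unit by at most $1/n$.

**(H2) Concentration on the cube.** If $z^0$ is uniform on $[-2,2]^n$ and $F$ is $\Lambda$-Lipschitz for $\|\cdot\|_n$, then
$$\mathbb P\big(|F(z^0)-\mathbb EF(z^0)|>\Lambda s\big)\le2e^{-ns^2/8}.$$
This follows from Gaussian concentration, because each coordinate is a $2$-Lipschitz image of a standard Gaussian.

**(H3) Empirical and population norms.** Let a class of functions bounded by $1$ have worst-case Rademacher complexity $\mathcal R_n$. Apply [26, Theorem 1] with the squared loss and zero targets. With probability at least $1-n^{-2}$, every $g$ in the class satisfies
$$\|g\|^2\le2\|g\|_n^2+C(\ell^3\mathcal R_n^2+\ell/n).$$
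For the unit variation ball, the net in (H1) gives $\mathcal R_n\le C\sqrt{\ell/n}$. By homogeneity, simultaneously for all $g$,
$$\|g\|^2\le2\|g\|_n^2+C\ell^4\|g\|_{\mathcal V}^2/n.$$

**(H4) Haussler's packing lemma** [25, Section 5.3]. Suppose a family of sets induces at most $CN^d$ subsets on any $N$ points. For any probability measure $Q$, a subfamily whose pairwise symmetric differences have measure greater than $\varepsilon$ has $O(\varepsilon^{-d})$ members. The statement for general $Q$ follows from the one for finite ground sets by sampling.

**(H5) Rudelson's inequality** [27]. Consider at most $2n$ independent positive semidefinite operators $Z_i$, each of rank at most $2n$ and norm at most $\Lambda$. Then
$$\mathbb E\Big\|\sum_iZ_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EZ_i\Big\|_{\rm op}+C\ell\Lambda.$$
To see this, call the left side $x$. Symmetrize, and apply the matrix Khintchine inequality on the span of the ranges. This gives $x\le\|\sum_i\mathbb EZ_i\|_{\rm op}+C\sqrt{\ell\Lambda x}$, which implies the claim.
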